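# Lattice-Based Hardness of Learning Linear Classifiers from Cross-View or Dependent Equivalence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence constraint says whether two datapoints belong to the same class. Constraints on random pairs are known to replace labels at a polynomial cost in sample size. We ask whether they also do so at a polynomial cost in running time. Assuming the hardness of continuous learning with errors (CLWE), we show that in two sampling models they do not, even for noiseless linear classifiers with a margin and arbitrary hypotheses.

In the first model, points are drawn independently from one distribution. Each point comes from one of several views, every view contains every class equally often, and a pair is left unlabeled only when its points share a view. We construct problems in dimension $d$, with polynomially many classes, in which the constraints determine the partition and yet no polynomial time algorithm can tell them from coin tosses. This holds even when only a fraction $d^{-1+\delta}$ of the pairs is unlabeled, for any fixed $\delta>0$. In the second model there are two classes with margin $\gamma$, and the points of a pair may be dependent. Here the constraints are easy to predict, but it is hard to find any partition which violates at most a fraction $\gamma/4$ of them. If CLWE needs nearly exponential time, so does this task as a function of $1/\gamma$, and we give a nearly matching algorithm.

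## 1 Introduction

Labels are often more expensive than relations between datapoints. A tracker can report that two frames show the same object without naming it, and a teacher can group a few images without agreeing on names with other teachers. Learning from such equivalence constraints is the basis of classification without class labels [17], and it is closely related to co-training [7] and contrastive learning [16, 25].

Bar-Hillel and Weinshall [5] proposed a method with two steps. First, a binary classifier is trained in the product space $X\times X$ to predict whether two points are equivalent. Second, its predictions are turned into a partition of $X$. For pairs drawn from $D\times D$, they showed that the binary and multiclass problems have comparable errors and sample complexities, and they gave an efficient procedure for the second step. This leaves a computational question. If a concept is easy to learn from labels, is it easy to learn from constraints?

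Linear classifiers with a margin are the natural test case, since the Perceptron learns them from labels. The known positive results suggest that the answer might be yes. With two classes, and two views which are independent given the class, linear separators can be learned efficiently from a single label [3]; a weaker independence assumption is treated in [6]. With many classes, three such views suffice when the class means are linearly independent [1]. Without a rank condition, the guarantees of [16, 25] apply once a loss on pairs has been nearly minimized, and they do not bound the time this takes.

The known negative results concern other situations. Linear classifiers are hard to learn under several kinds of label noise [9, 11, 24], whereas our constraints are noiseless. Latent variable models of deficient rank are hard to learn [21], but there the observation does not determine the hidden state. A separation between supervised and reinforcement learning is given in [14] for a specially built family of decoders, and separations in favor of a second modality are given in [18]. Closest to our question is the hardness of learning intersections of halfspaces [20]. It applies to the product space problem when the second point of every pair is fixed, since a single class of a linear classifier is such an intersection. Those constraints, however, describe one class only. The question of interest is what happens when the constraints carry all the information in the labels.

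In this paper we show that each of the two steps can be as hard as CLWE, and hence as hard as worst case lattice problems under quantum reductions [8]. To our knowledge these are the first representation independent lower bounds for noiseless linear classifiers in either of the settings below.

The main result, in Section 2, concerns the first step. Suppose that each point comes from one of $V$ views, for example cameras, and that each view contains each of the $M$ classes with probability exactly $1/M$. Pairs are drawn from $D\times D$, and a pair is labeled whenever its views differ. Polynomially many such constraints determine the partition. Nevertheless, we construct linear classifiers in dimension $d$, with $M$ and the inverse margin polynomial in $d$, whose constraints are pseudorandom. Under the CLWE assumption, every polynomial time learner has original space error

$$e_o>1-\frac1d$$

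except with negligible probability. With $V=2$ this shows that conditional independence does not suffice for efficient multiclass co-training. With $V$ large it shows that the model of [5] becomes hard once a fraction $d^{-1+\delta}$ of the answers is withheld. The result extends to groups of any constant size.

Section 3 concerns the second step. Pairs taken from a Markovian source are dependent, so we allow any distribution on pairs, and ask for a partition which satisfies most future constraints. For a single halfspace with margin $\gamma$ the first step is easy. If CLWE needs nearly exponential time, then reaching product space error $\gamma/4$ with a partition takes time

$$2^{(1/\gamma)^{1\pm o(1)}},$$

up to a factor polynomial in $d$.

Neither lower bound covers the case in which pairs come from $D\times D$ and every pair is labeled correctly.

## 2 From lattice problems to equivalence constraints

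In Section 2.1 we define the sampling model, observe that it poses no statistical difficulty, and state the hardness assumption. Section 2.2 states the main theorem and builds the classifiers, Section 2.3 gives the reduction, and Section 2.4 draws the consequences.

### 2.1 Learning with constraints between views

We use the following notation:

- $X$: the unit ball of $\mathbb R^d$, with a distribution $D$.
- $c:X\to\mathbb Z_M=\{0,\dots,M-1\}$: the target concept. It is *linear with margin* $\gamma$ if there are vectors $W_0,\dots,W_{M-1}$ of norm at most 1 such that, almost surely, $\langle W_{c(x)}-W_i,x\rangle\ge\gamma$ for all $i\ne c(x)$.
- $e_o(g)=\min_\pi D(\pi(g(x))\ne c(x))$: the error of a hypothesis $g:X\to\mathbb Z_M$, minimized over permutations $\pi$ of the labels.
- $v(x)\in\{1,\dots,V\}$: the view of $x$, a known function of $x$. The problem $(D,c)$ is *balanced* if $(v(x),c(x))$ is uniformly distributed over all $VM$ values.

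A hypothesis may be any program. A bound on the time of a learner also bounds the time needed to evaluate its hypothesis.

Fix a group size $\ell\ge2$. The *constraint oracle* returns $\ell$ independent points from $D$. If their views are distinct, it also reports which of them are in the same class. The *blind oracle* does the same, except that its report is computed from $\ell$ fresh uniform labels in $\mathbb Z_M$, independent of the points.

With labels, the multiclass Perceptron reaches error $\varepsilon$ in time polynomial in $d$, $M$, $1/\gamma$ and $1/\varepsilon$. With constraints, the sample size at least remains polynomial.

**Proposition 1.** *For balanced linear problems with $V\ge\ell$, a computationally unbounded learner reaches $e_o\le\varepsilon$ with probability $2/3$ from $\mathrm{poly}(d,M,V,1/\varepsilon)$ calls to the constraint oracle.*

Appendix A contains the proof.

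Let $\mathcal G$ be the Gaussian distribution with density $e^{-\pi t^2}$. In the problem $\mathrm{CLWE}(n,\beta)$ we receive independent samples $(y,\theta)$, with $y\sim\mathcal G^n$ and $\theta\in\mathbb R/\mathbb Z$, and must distinguish two cases:

- *Planted*: $\theta=2\sqrt n\,\langle w,y\rangle+\beta\xi \bmod 1$. Here $w$ is a uniformly random unit vector shared by all the samples, and $\xi\sim\mathcal G$ is fresh noise.
- *Null*: $\theta$ is uniform and independent of $y$.

**Assumption 1.** *If $\beta=\beta(n)\in(0,1)$ and $1/\beta$ is polynomially bounded, then every polynomial time algorithm has negligible advantage in $\mathrm{CLWE}(n,\beta)$.*

Bruna, Regev, Song and Tang [8] gave a polynomial time quantum reduction to this problem from the worst case lattice problems GapSVP and SIVP, with approximation factor $\tilde O(n/\beta)$. A classical reduction from LWE, with somewhat different parameters, appears in [15]. As is customary for CLWE, we treat real arithmetic and Gaussian sampling as exact.

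Two Gaussian estimates will be used:

**(G1)** For $z\sim\mathcal G^n$ we have $\Pr(\|z\|>\sqrt n)\le2^{-n}$, by Markov's inequality and $\mathbb E\,e^{\pi\|z\|^2/2}=2^{n/2}$. In particular $\Pr(|\xi|>\sqrt n)\le 2^{-n}$ for $\xi\sim\mathcal G$.

**(G2)** For $s\ge1$ and $\xi\sim\mathcal G$, the value $s\xi\bmod1$ lies in any given arc of length $1/4$ with probability at least $1/5$. Indeed, by Poisson summation its density is at least $1-2\sum_{j\ge1}e^{-\pi j^2}>0.9$.

### 2.2 Linear classifiers with pseudorandom constraints

**Theorem 1.** *Fix $\ell\ge2$, and let $V=V(n)\ge\ell$ be polynomially bounded and efficiently computable. Put $d=2V(n+2)$. There are balanced problems $(D_w,c_w)$ with $V$ views in $\mathbb R^d$, indexed by unit vectors $w\in\mathbb R^n$, in which $c_w$ is linear with $M=\mathrm{poly}(n)$ classes and margin $1/\mathrm{poly}(n)$. Under Assumption 1, the following hold for uniformly random $w$:*

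1. *Every polynomial time algorithm has negligible advantage in distinguishing the constraint oracle from the blind oracle.*
2. *Every polynomial time learner which uses the constraint oracle has negligible probability of returning a hypothesis with $e_o\le1-1/d$.*

In each view the classes will be thin parallel slabs along a hidden direction, as in the Gaussian "pancakes" of [8, 10]. If all views ordered the classes in the same way, equivalent points would be correlated along that direction and would reveal it. We therefore give each view its own order: view $v$ puts class $i$ at position $u_vi\bmod M$. The positions of one class in $\ell$ different views then range over a lattice in $\mathbb R^\ell$, and we choose the multipliers $u_v$ so that this lattice is very fine.

A label reveals the position of a point along the hidden direction. A constraint depends only on the vector of positions modulo a fine lattice, and this is the kind of information which CLWE samples provide. In effect the points of a group encrypt each other's positions, in the spirit of the key dependent encryption of [2].

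**Parameters.** Let $n\ge2$ and $H=5\ell^2n^2$. Let $M$ be the least prime larger than $V^{\ell-1}(2H+1)^\ell$, so that $M=\mathrm{poly}(n)$. Put

$$L=\frac M{10n},\qquad R=\frac L{\ell n},\qquad \Gamma=2\sqrt n\,L\Big(1-\frac1n\Big),\qquad \beta=\frac1{16L\sqrt n}.$$

The *covering radius* of a lattice in $\mathbb R^\ell$ is the largest distance from a point of $\mathbb R^\ell$ to the lattice.

**Lemma 1.** *One can find in polynomial time nonzero $u_1,\dots,u_V\in\mathbb Z_M$ such that, for all distinct views $\mathbf v=(v_1,\dots,v_\ell)$, the lattice*

$$\Lambda_{\mathbf v}=\mathbb Z\cdot(u_{v_1},\dots,u_{v_\ell})+M\mathbb Z^\ell$$

*has covering radius at most $R$.*

*Proof.* We choose the multipliers one at a time, so that no nontrivial combination of at most $\ell$ of them, with integer coefficients in $[-H,H]$, vanishes modulo $M$. Consider a combination in which the new multiplier has a nonzero coefficient. Since $M$ is a prime larger than $H$, it excludes exactly one value. There are at most $V^{\ell-1}(2H+1)^\ell<M$ such combinations, so some value is available. The value 0 is always among those excluded.

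The dual lattice of $\Lambda_{\mathbf v}$ is

$$\Big\{a/M:\ a\in\mathbb Z^\ell,\ \sum_ra_ru_{v_r}\equiv0\pmod M\Big\},$$

so all its nonzero vectors are longer than $H/M$. Banaszczyk's transference theorem [4] states that the covering radius of a lattice of dimension $\ell$, times the length of a shortest nonzero dual vector, is at most $\ell/2$. The covering radius is therefore at most $\ell M/(2H)=R$. □

**The distribution.** Draw $z\sim\mathcal G^n$ and $\xi\sim\mathcal G$ independently, and condition on the event

$$\|z\|\le\sqrt n,\qquad|\xi|\le\sqrt n,\qquad \mathrm{dist}\Big(\Gamma\langle w,z\rangle+\frac{\xi}{8\sqrt n},\ \mathbb Z\Big)\le\frac18. \tag{1}$$

Let $P_w$ be the resulting law of $z$, and let $j(z)$ be the integer nearest to $\Gamma\langle w,z\rangle$. Under (1) the noise term is at most $1/8$ in absolute value. Hence $j(z)$ is also the integer nearest to the noisy value in (1). Since $\Gamma\sqrt n=M/5-2L$, we have

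$$|\Gamma\langle w,z\rangle-j(z)|\le\frac14,\qquad |j(z)|\le\frac M5. \tag{2}$$

A point of $D_w$ is made of three independent parts: a uniform view $v$, a uniform offset $o\in\{0,\dots,M-1\}$, and $z\sim P_w$. Let $h=1$ if $o>M/2$, and $h=0$ otherwise. We divide $\mathbb R^d$ into $2V$ blocks of length $n+2$, indexed by $(v,h)$. The point $x$ has

$$\tfrac12\big(z/\sqrt n,\ o/M,\ 1\big)$$

in block $(v,h)$, and zeros elsewhere. Thus $\|x\|\le1$, and $v$, $o$ and $z$ can be read from $x$. Its class is

$$c_w(x)=u_v^{-1}\big(j(z)+o\big)\bmod M. \tag{3}$$

**Lemma 2.** *The problem $(D_w,c_w)$ is balanced, and $c_w$ is linear with margin $1/(36M^2\sqrt V)$.*

*Proof.* The offset is uniform and independent of $(v,z)$, so by (3) the class is uniform in every view.

Let $I_h$ be the set of $M$ consecutive integers which starts at $\lceil hM/2-M/5\rceil$. By (2) it contains $j(z)+o$. For each class $i$, let $m_i=m_i(v,h)$ be the element of $I_h$ congruent to $u_vi$ modulo $M$. These $M$ integers are distinct, and

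$$m_{c_w(x)}(v,h)=j(z)+o. \tag{4}$$

Write $t=\Gamma\langle w,z\rangle+o$, and give class $i$ the score

$$m_it-\frac{m_i^2}2=\frac{t^2}2-\frac{(t-m_i)^2}2.$$

By (2) and (4), $|t-m_i|$ is at most $1/4$ for the true class and at least $3/4$ for every other class. The true class therefore wins by at least $1/4$.

The score equals $\langle W_i,x\rangle$, where block $(v,h)$ of $W_i$ is $(2m_i\Gamma\sqrt n\,w,\ 2m_iM,\ -m_i^2)$. As $|m_i|\le2M$, each block has norm at most $6M^2$, and so $\|W_i\|\le9M^2\sqrt V$. Dividing all the vectors by this bound gives the margin. □

### 2.3 Generating the constraints without the hidden direction

The next lemma produces groups of independent points, together with their positions modulo any sufficiently fine lattice.

**Lemma 3.** *Let $\Lambda\subseteq\mathbb Z^\ell$ be a lattice with covering radius at most $R$, in which nearest vectors can be found in polynomial time. From an expected constant number of $\mathrm{CLWE}(n,\beta)$ samples, one can efficiently generate $z_1,\dots,z_\ell\in\mathbb R^n$ and a coset $J\in\mathbb Z^\ell/\Lambda$ with the following law.*

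- *In the planted case, up to total variation distance $10\ell\,2^{-n}$, the $z_r$ are independent draws from $P_w$ and $J=(j(z_1),\dots,j(z_\ell))+\Lambda$.*
- *In the null case, the $z_r$ are independent draws from $\mathcal G^n$, and $J$ is uniform and independent of them.*

*Proof.* Round each column of the $\ell\times\ell$ matrix $L\cdot I$ to a nearest vector of $\Lambda$, and call the result $B$. Then $\|B-LI\|\le\sqrt\ell R\le L/n$. Hence the singular values of $B$ lie between $L_-=L(1-1/n)$ and $L(1+1/n)$.

Take $\ell$ samples. Let the matrix $Y\in\mathbb R^{\ell\times n}$ have their vectors as rows, and let $\theta\in\mathbb R^\ell/\mathbb Z^\ell$ list their phases. We perform three steps, and start again with fresh samples after any rejection.

1. Put $Z=BY/L_-$, and accept with probability $\exp(-\pi\|Z\|_F^2+\pi\|Y\|_F^2)$.
2. Draw a centered Gaussian vector $\zeta$ with covariance $(4L^2I-BB^T)/(2\pi)$, and put $\phi=B\theta+\beta\zeta\bmod\Lambda$.
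3. Accept if every coordinate of $\phi$ is within $1/8$ of an integer. Return the rows $z_r$ of $Z$, and the coset $J$ obtained by rounding the coordinates of $\phi$.

By the bounds on the singular values, the number in step 1 is at most 1 and the matrix in step 2 is positive definite. Step 2 is well defined because $B\mathbb Z^\ell\subseteq\Lambda$, and step 3 because $\Lambda\subseteq\mathbb Z^\ell$.

Before the first rejection, $Z$ has density $|\det(B/L_-)|^{-n}\exp(-\pi\|Y\|_F^2)$. After it, the density is $\exp(-\pi\|Z\|_F^2)$, so the rows are independent draws from $\mathcal G^n$. The probability of acceptance is

$$|\det(B/L_-)|^{-n}\ge\Big(\frac{n-1}{n+1}\Big)^{\ell n}\ge9^{-\ell}.$$

This rejection depends on the samples only through $Y$.

In the planted case, $\theta=2\sqrt n\,Yw+\beta\xi\bmod\mathbb Z^\ell$, with $\xi\sim\mathcal G^\ell$ independent of $Y$. By the choice of $\zeta$ we have $B\xi+\zeta=2L\xi'$, with $\xi'\sim\mathcal G^\ell$ independent of $Z$. Therefore

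$$\phi=\Gamma Zw+\frac{\xi'}{8\sqrt n}\bmod\Lambda.$$

Step 3 thus imposes the last condition of (1) separately on each of the independent pairs $(z_r,\xi'_r)$. By (G2) each pair satisfies it with probability at least $1/5$. Given that it does, (G1) shows that the first two conditions fail with probability at most $10\cdot2^{-n}$. Conditioned on (1) for all $r$, the output has exactly the stated law.

In the null case, $B\theta$ is uniform modulo $B\mathbb Z^\ell$. So $\phi$ is uniform on $\mathbb R^\ell/\Lambda$ and independent of $Z$. Step 3 accepts with probability $4^{-\ell}$, and $J$ is uniform by invariance under integer translations. □

We apply the lemma to two kinds of lattices. The first is $\Lambda_{\mathbf v}$, where nearest vectors are found by trying its $M$ cosets of $M\mathbb Z^\ell$. The second is $p\mathbb Z^\ell$ with $p=2d$. Its covering radius is $d\sqrt\ell$, which is small enough because $M>4VH^2$ gives $R>10V\ell^3n^2$. Stopping the rejection loop after $n$ attempts changes the output with only exponentially small probability.

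*Proof of Thm. 1.* Lemma 2 gives the structural claims. We now simulate one call to the constraint oracle from CLWE samples.

Draw the views $v_1,\dots,v_\ell$ and the offsets $o_1,\dots,o_\ell$. If some view repeats, get $z_1,\dots,z_\ell$ from Lemma 3 with $\Lambda=p\mathbb Z^\ell$, and return the corresponding points with no report. Otherwise use $\Lambda=\Lambda_{\mathbf v}$, take any representative $(J_1,\dots,J_\ell)$ of the coset $J$, and put

$$\tilde c_r=u_{v_r}^{-1}(J_r+o_r)\bmod M.$$

Return the points, and report which of the $\tilde c_r$ are equal.

By the definition of $\Lambda_{\mathbf v}$, this formula is a bijection from $\mathbb Z^\ell/\Lambda_{\mathbf v}$ to the label vectors in $\mathbb Z_M^\ell$, taken up to a common additive constant. Adding a constant does not change the report. In the planted case, then, (3) shows that the simulation is exponentially close to the constraint oracle of $(D_w,c_w)$. In the null case the coset is uniform, so the report is that of $\ell$ uniform labels independent of the points.

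*Part 1.* Consider a second simulation, which runs the first and replaces each report by one computed from fresh uniform labels. In the planted case it is exponentially close to the blind oracle. In the null case the two simulations have the same law. By Assumption 1, each simulation's planted output is indistinguishable from its null output. The two oracles are therefore indistinguishable from each other.

*Part 2.* Run the learner on the simulation, and let $g$ be its hypothesis. Any computation which exceeds the time bound or returns an invalid value is given a default output. We must test $g$ without knowing any labels.

To make a test example, apply Lemma 3 with $\Lambda=p\mathbb Z^\ell$. Keep $z=z_1$ and the first coordinate $\rho\in\mathbb Z_p$ of $J$. Draw $v$ and $o$, and form the point $x$. Say that class $i$ *fits* the example if

$$m_i(v,h)-o\equiv\rho\pmod p.$$

This can be checked without $w$. In the planted case the true class fits, by (4), except with exponentially small probability. In the null case $\rho$ is uniform and independent of $x$. Any class chosen as a function of $x$ then fits with probability exactly $1/p=1/(2d)$.

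Draw $N=\lceil8d^2(M\ln M+n)\rceil$ test examples. Find the map $\pi:\mathbb Z_M\to\mathbb Z_M$ which maximizes the fraction of examples that $\pi(g(x))$ fits. This takes polynomial time, since each value of $\pi$ can be optimized separately. Answer "planted" if the fraction is at least $3/(4d)$.

In the null case, Hoeffding's inequality and a union bound over all maps show that this answer has probability at most $M^Me^{-N/(8d^2)}\le e^{-n}$. In the planted case, suppose that $e_o(g)\le1-1/d$. Then for some permutation $\pi$, the class $\pi(g(x))$ is the true one with probability at least $1/d$. By Hoeffding's inequality we answer "planted", except with negligible probability. Our advantage is thus at least the learner's probability of success, minus a negligible term. By Assumption 1 this probability is negligible. □

### 2.4 Consequences for learning in the product space

All three corollaries rely on Assumption 1 and refer to the problems of Thm. 1. The first says that the binary problem cannot even be learned weakly.

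**Corollary 1.** *Let $\ell=2$. No polynomial time learner returns, with non-negligible probability, a function $f:X\times X\to[0,1]$ whose means on equivalent and on inequivalent pairs from different views differ by an inverse polynomial.*

*Proof.* A pair from different views is equivalent with probability $1/M$, so both means can be estimated in polynomial time. Under the blind oracle they are equal. Such a learner would therefore contradict part 1. □

**Corollary 2.** *Let $V=\ell$ be any constant. Draw a uniform class, and then one point of that class from each view, independently. These tuples are computationally indistinguishable from tuples with one independent point from each view. Part 2 of Thm. 1 holds for learners which receive such tuples and a constant number of labeled examples.*

*Proof.* Keep the groups whose points are all reported equivalent, which happens with probability $\ell!\,\ell^{-\ell}M^{1-\ell}$. The two oracles then give the two kinds of tuples. A constant number of labels can be guessed correctly with inverse polynomial probability. □

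Thus the two-class result of [3] does not extend to polynomially many classes, and linear separability cannot replace the rank condition of [1].

**Corollary 3.** *For every fixed $\delta>0$, part 2 of Thm. 1 holds with pairs from $D\times D$ of which at most a fraction $d^{-1+\delta}$ is unlabeled. It also holds when all pairs are labeled, and the only mistakes are that at most a fraction $d^{-1+\delta}$ of the equivalent pairs is declared inequivalent.*

*Proof.* Take $\ell=2$ and $V=n^a$ for an integer $a>1/\delta$. Then $1/V\le d^{-1+\delta}$ for large $n$. For the second statement, declare all unlabeled pairs inequivalent. By balance, this affects a fraction $1/V$ of the equivalent pairs. □

## 3 From predictions on dependent pairs to partitions

We now turn to two classes, where the first step is easy. In Section 3.1 we show that the second step is hard when the pairs are dependent, and in Section 3.2 we give an algorithm which nearly meets the lower bound.

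Let $Q$ be any distribution on $X\times X$. The target is $c(x)=\mathrm{sign}\langle w,x\rangle$ for a unit vector $w$. In this section margin $\gamma$ means that $|\langle w,x\rangle|\ge\gamma$ for both points of almost every pair. The learner sees pairs $(x,x')\sim Q$, each with its constraint $s=c(x)c(x')$. For a partition $g$ of $X$, into any number of classes, let $e_{pr}(g)$ be the probability that $g$ violates a random constraint.

**Proposition 2.** *For every $Q$, a function which predicts $s$ with expected error at most $\varepsilon$ can be learned in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$.*

*Proof.* We have $s\langle w\otimes w,\,x\otimes x'\rangle\ge\gamma^2$. So the Perceptron, run on the vectors $x\otimes x'$, makes at most $\gamma^{-4}$ mistakes. Return a random one of its first $\lceil\gamma^{-4}/\varepsilon\rceil$ hypotheses. □

### 3.1 Finding a partition is hard

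**Theorem 2.** *Let $d=n$ and $\gamma=1/(32n)$, with $n$ large. Suppose that for every $Q$ and every target with margin $\gamma$, a learner running in time $T\le2^{n/2}$ returns with probability at least $2/3$ a partition $g$ with $e_{pr}(g)\le\gamma/4$. Then $\mathrm{CLWE}(n,1/(8\sqrt n))$ can be solved with advantage $1/2$ in time $T\cdot\mathrm{poly}(n)$. It is enough that the learner succeeds when $Q$ is symmetric and the two classes are equiprobable.*

A symmetric $Q$ is the law of two successive states of a stationary reversible Markov chain.

*Proof.* Put $k=32n$ and $\alpha=\pi/(2k)$. To generate a constraint, draw CLWE samples $(z,\theta)$ until $\theta\in[3/8,5/8]$. By (G2) each attempt succeeds with probability at least $1/5$. Draw a fresh $y\sim\mathcal G^n$ and a uniform sign $s$, and return

$$x=\frac{z\cos\alpha+y\sin\alpha}{2\sqrt n},\qquad x'=s\cdot\frac{z\cos\alpha-y\sin\alpha}{2\sqrt n},$$

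with constraint $s$.

*The planted case.* Let $Q$ be the law of this pair, conditioned on $\|z\|,\|y\|,|\xi|\le\sqrt n$, where $\xi$ is the noise of the accepted sample. By (G1) the conditioning changes the law by at most $15\cdot2^{-n}$. Under it, both points lie in the unit ball, and $2\sqrt n\langle w,z\rangle\bmod1$ lies in $[1/4,3/4]$. Hence $|\langle w,z\rangle|\ge1/(8\sqrt n)$, and

$$|\langle w,z\rangle|\cos\alpha-|\langle w,y\rangle|\sin\alpha\ \ge\ \frac{\cos\alpha}{8\sqrt n}-\frac{\pi}{64\sqrt n}\ \ge\ \frac1{16\sqrt n}.$$

So $x$ and $sx'$ lie on the same side of the hyperplane as $z$, with margin at least $\gamma$, and the constraint is correct. The law of $(z,y)$ is unchanged when either vector is negated. It follows that the classes are equiprobable. It also follows that $Q$ is symmetric, since the map $(z,y)\mapsto(sz,-sy)$ exchanges $x$ and $x'$.

*The null case.* Here $z$ and $y$ are independent draws from $\mathcal G^n$. We show that every partition $g$ of $\mathbb R^n$ has $e_{pr}(g)\ge\gamma/2$, using the rotation argument of Kindler and O'Donnell [19]. Let $e_+$ and $e_-$ be the errors of $g$ given $s=1$ and given $s=-1$. Put

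$$x_i=\frac{z\cos(i\pi/k)+y\sin(i\pi/k)}{2\sqrt n},\qquad i=0,\dots,k.$$

By rotation invariance, each $(x_i,x_{i+1})$ is distributed as a pair with $s=1$. Since $x_k=-x_0$, the pair $(x_{k-1},x_0)$ is distributed as a pair with $s=-1$. No partition satisfies both $g(x_0)=g(x_1)=\dots=g(x_{k-1})$ and $g(x_{k-1})\ne g(x_0)$. Therefore $(k-1)e_++e_-\ge1$, and

$$e_{pr}(g)=\frac{e_++e_-}2\ge\frac1{2k}=\frac\gamma2.$$

*The test.* Run the learner, with the time bound enforced as before. Estimate the error of its partition on $n^3$ fresh constraints, and answer "planted" if the estimate is below $3\gamma/8$. By Hoeffding's inequality the estimate is off by less than $\gamma/8$ with probability $1-o(1)$. The total effect of the conditioning is $O((T+n^3)2^{-n})=o(1)$. The advantage is therefore at least $2/3-o(1)$. □

By Proposition 2, the learner in this theorem can predict the constraints with any inverse polynomial error. The difficulty lies entirely in making the predictions transitive. In particular, under Assumption 1 the partitioning theorem of [5] has no efficient counterpart for general distributions on pairs.

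### 3.2 A nearly matching algorithm

**Theorem 3.** *Let $0<\gamma,\varepsilon\le1/2$. For every $Q$ and every target with margin $\gamma$, a partition $g$ into two classes with $e_{pr}(g)\le\varepsilon$ can be found with probability at least $2/3$ in time $\mathrm{poly}(d)\cdot(1/\varepsilon)^{O(1/\gamma)}$.*

The algorithm approximates the sign function in a polynomial kernel space, as in [23]. It then learns a positive semidefinite form on that space, and rounds it with a random hyperplane, as in [13]. The details are in Appendix B. Combining Thms. 2 and 3 gives the following.

**Corollary 4.** *Under Assumption 1, no algorithm finds such a partition for every $Q$ in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$. Suppose further that for every $\delta>0$, $\mathrm{CLWE}(n,1/(8\sqrt n))$ cannot be solved with constant advantage in time $2^{n^{1-\delta}}$. Then for $\varepsilon=\gamma/4$, time $\mathrm{poly}(d)\,2^{O(\gamma^{-1}\log(1/\gamma))}$ suffices, and time $\mathrm{poly}(d)\,2^{(1/\gamma)^{1-\delta}}$ does not suffice for any $\delta>0$.*

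## 4 Concluding remarks

Under the CLWE assumption, the statistical equivalence between labels and constraints does not carry over to running time in the two models studied here. With constraints between views, the binary problem can be pseudorandom, although every view is linearly separable and the constraints determine all the classes. With dependent pairs, the binary problem can be easy while no good partition can be found efficiently. In these models, a guarantee of efficient learning must use more than a margin and conditional independence.

Two questions remain about the range of these results. Thm. 1 uses a growing number of classes, and by Proposition 2 the constraints of a halfspace with a margin are not pseudorandom. We do not know whether some constant number of classes is already hard. Thm. 2 concerns error proportional to the margin, and we do not know whether a partition with small constant error can be found in polynomial time.

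## A Proof of Proposition 1

Linear classifiers with $M$ classes in $\mathbb R^d$ have Natarajan dimension at most $Md$ [22, Ch. 29]. By Thm. 5 of [5], the corresponding product space family has VC dimension $O(Md\log(M+1))$. A call to the oracle gives a labeled pair from different views with constant probability. So polynomially many calls ensure, with probability $2/3$, that every consistent linear classifier $g$ has error at most

$$\eta=\min\Big\{\frac\varepsilon{2M},\ \frac1{8M^2V}\Big\}$$

on such pairs. We show that this implies $e_o(g)\le\varepsilon$.

A pair from different views is equivalent with probability $1/M$. Given that it is, $g$ separates its points with probability at most $M\eta$. Now consider an equivalent pair from a single view, and add a third point of the same class from a uniformly chosen other view. By comparing both points with the third, we see that $g$ separates the pair with probability at most $2M\eta$. Hence $g$ separates two independent points of a random class with probability at most $2M\eta$.

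Let $\lambda(i)$ be the most likely value of $g$ on class $i$. The collision probability of a distribution is at most its largest atom, so

$$D\big(g(x)\ne\lambda(c(x))\big)\le2M\eta\le\varepsilon.$$

It remains to show that $\lambda$ is a permutation. Each combination of a class $i$ and a view has mass $1/(MV)$. Within it, $g$ therefore equals $\lambda(i)$ with probability at least $1-2M^2V\eta>1/2$. If $\lambda(i)=\lambda(i')$ for two different classes, the error of $g$ on pairs from different views would be at least $1/(4M^2)>\eta$. □

## B Proof of Thm. 3

Put $\eta=\varepsilon^2/108$. We use the following known approximation [12]. There is a real polynomial $q(t)=\sum_{i=0}^\kappa a_it^i$, of degree $\kappa=O(\gamma^{-1}\log(1/\eta))$, such that $|q|\le1$ on $[-1,1]$ and $|q(t)-\mathrm{sign}(t)|\le\eta$ for $\gamma\le|t|\le1$.

The Chebyshev coefficients of $q$ are at most 2 in absolute value, and the absolute values of the coefficients of the $i$-th Chebyshev polynomial sum to at most $3^i$. Hence $\sum_i|a_i|\le3^{\kappa+1}$. Define

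$$\psi(x)=\frac1{\sqrt{\kappa+1}}\bigoplus_{i=0}^\kappa x^{\otimes i},\qquad b=\sqrt{\kappa+1}\,\bigoplus_{i=0}^\kappa a_iw^{\otimes i}.$$

Then $\|\psi(x)\|\le1$, $\langle b,\psi(x)\rangle=q(\langle w,x\rangle)$, and $\|b\|^2\le S$, where $S=(\kappa+1)9^{\kappa+1}$.

**Learning a quadratic form.** For a positive semidefinite matrix $A$, write $\|\psi\|_A^2=\langle\psi,A\psi\rangle$. On a constraint $(x,x',s)$ we charge $A$ the loss

$$F(A)=\|\psi(x)-s\psi(x')\|_A^2+\big|1-\|\psi(x)\|_A^2\big|+\big|1-\|\psi(x')\|_A^2\big|.$$

This loss is convex in $A$, and 6-Lipschitz in the Frobenius norm. The matrix $bb^T$ has Frobenius norm at most $S$, and its loss is almost surely at most $\eta^2+4\eta\le5\eta$.

Run stochastic subgradient descent from $A=0$ for $N=\lceil(6S/\eta)^2\rceil$ steps, projecting onto the positive semidefinite cone after each step. By the standard bound [22, Ch. 14], the expected loss of the average iterate $\bar A$ exceeds that of $bb^T$ by at most $6S/\sqrt N\le\eta$. Thus $\mathbb E\,F(\bar A)\le6\eta$.

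The projection only removes negative eigenvalues. All the iterates are therefore supported on the span of the $2N$ sampled feature vectors. Inner products of features are computed from $\langle x,x'\rangle$, so the running time is $\mathrm{poly}(d,N)=\mathrm{poly}(d)\cdot(1/\varepsilon)^{O(1/\gamma)}$.

**Rounding.** Draw a centered Gaussian vector $\zeta$ in this span with covariance $\bar A$, and put $g(x)=\mathrm{sign}\langle\zeta,\psi(x)\rangle$, with $\mathrm{sign}(0)=1$.

Fix a constraint, let $F=F(\bar A)$ be its loss, and write $y=\bar A^{1/2}\psi(x)$ and $y'=s\bar A^{1/2}\psi(x')$. Suppose first that $F\le1/2$. Then $\|y\|^2,\|y'\|^2\ge1/2$, and

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|^2\le\frac{\|y-y'\|^2}{\|y\|\,\|y'\|}\le2F.$$

The probability that $g$ violates the constraint is the angle between $y$ and $y'$, divided by $\pi$. The angle between two unit vectors is at most $\pi/2$ times their distance, so this probability is at most $\sqrt{2F}$. When $F>1/2$ the same bound is trivial.

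By Jensen's inequality, $\mathbb E\,e_{pr}(g)\le\sqrt{12\eta}=\varepsilon/3$. Markov's inequality now gives $e_{pr}(g)\le\varepsilon$ with probability at least $2/3$. □
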